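\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\tr}{tr}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Zn}{\mathbb{Z}_n}
\newcommand{\tB}{\boldsymbol{\mathcal B}}
\newcommand{\tE}{\boldsymbol{\mathcal E}}
\newcommand{\tM}{\boldsymbol{\mathcal M}}
\newcommand{\tT}{\boldsymbol{\mathcal T}}
\newcommand{\tZ}{\boldsymbol{\mathcal Z}}
\newcommand{\bA}{\mathbf A}
\newcommand{\bM}{\mathbf M}
\newcommand{\bT}{\mathbf T}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\fA}{\mathfrak A}
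\newcommand{\fB}{\mathfrak B}
\newcommand{\Tan}{\mathrm{Tan}}

\title[Unfolding ranks and tensor networks with loops]{Exact unfolding ranks characterize block-injective tensor networks on periodic lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Tensor networks on trees are defined by upper bounds on the ranks of unfoldings. For networks with loops, such bounds do not suffice. We show that rank equalities do, in two settings. On the periodic lattice $\Zn^k$ with $n\ge 8L$, a tensor has rank exactly $d^{|\partial S|}$ on an explicit family of regions $S$ of diameter $O(L)$ if and only if it is a network with complex cores and bond dimension $d$ in which all boxes with sides between $L$ and $n-3L$ are injective. The modes may have size two, and almost every network qualifies once $L\ge 2k\lceil\log_2 d\rceil$. For networks with injective cores and bond dimensions at least two, the corresponding characterization holds precisely on triangle-free graphs.

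We apply these results to tensor completion by parallel matrix factorization. In both settings, consider a generic real network with $N$ modes and $P$ parameters. With high probability, $O(P\log N\log P)$ random entries make it the only completion with the correct ranks, and the algorithm, given those ranks and a sufficiently close start, converges to it linearly. On lattices of fixed dimension $k\ge2$, every noncrossing family of unfoldings needs $2^{\Omega(n^{k-1})}$ entries.
\end{abstract}

\maketitle

\section{Introduction}
An $N$-way \emph{tensor} can be read as a matrix in many ways, one for each division of its modes into rows and columns. Many completion methods rest on the low rank of these \emph{unfoldings}. The method TMac of Xu, Hao, Yin and Su \cite{XHYS} factorizes the $N$ single-mode unfoldings in parallel. Their experiments show recovery improving as unfoldings are added, and their paper ends by proposing to add the square unfolding of \cite{Mu}. The same model has since been used for tensor trains \cite{Bengua} and tensor rings \cite{Yu}. Behind all these methods lies one question: what do the ranks of several unfoldings jointly say about a tensor?

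If the unfoldings do not cross, the answer is classical: their ranks describe a tensor network on a tree \cite{Grasedyck,Oseledets}. Networks with loops, such as tensor rings and projected entangled pair states (PEPS), lead to crossing unfoldings. Here ranks have served only as a surrogate, for good reasons. The set of networks on a graph with cycles need not be closed \cite{LQY}, so rank bounds cannot define it. On a planar lattice, there are even tensors whose log-ranks are at most proportional to the boundaries of regions but which have no efficient network approximation \cite{GE}.

We show that the picture changes when the ranks take \emph{exactly} the values that the network predicts. Our main result, Theorem \ref{thm:lattice}, concerns periodic lattices of any dimension whose side is at least $8L$. It recovers one complex core per site, with the original bond dimension, from rank equalities at scale $L$. No representation of the tensor is assumed, and the single-mode unfoldings may all have full rank. On an arbitrary graph with injective cores, triangles are the only obstruction (Theorem \ref{thm:graph}). Both characterizations also hold to first order. It follows that TMac with crossing unfoldings locally recovers a generic network from nearly as few entries as it has parameters (Theorem \ref{thm:conv}).

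\subsection{Notation}
Tensors are written $\tT,\tM,\ldots$ and belong to $V_1\otimes\cdots\otimes V_N$, where $V_v=\C^{I_v}$ and $N\ge2$. For $S\subset[N]=\{1,\ldots,N\}$, put $V_S=\bigotimes_{v\in S}V_v$. The unfolding $\bT_{(S)}$ has its rows indexed by the modes in $S$, and $\mathbf{fold}_S$ is the inverse operation. The column space of $\bT_{(S)}$ is $W_S\subset V_S$. The tangent space at $\tT$ to the tensors with the same rank at $S$ is
\[
\Tan_S=W_S\otimes V_{S^c}+V_S\otimes W_{S^c}.
\]
Two sets $S,S'$ \emph{cross} if each of $S,S^c$ meets each of $S',S'^c$.

Let $G$ be a simple graph on $[N]$ with \emph{bond dimensions} $d_e\ge1$ on its edges. Write $\partial S$ for the set of edges leaving $S$, and put
\[
r_S=\prod_{e\in\partial S}d_e,\qquad D_v=r_{\{v\}}.
\]
Let $\omega_e\in\C^{d_e}\otimes\C^{d_e}$ be the identity matrix, with one factor assigned to each end of $e$. Then $\Phi=\bigotimes_e\omega_e$ is an $N$-way tensor with mode sizes $D_v$. A \emph{network} on $G$ is a tensor
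\[
\tT=(\bA_1\otimes\cdots\otimes\bA_N)\Phi,\qquad \bA_v\in\C^{I_v\times D_v}.
\]
The matrices $\bA_v$ are its \emph{cores}, and $P=\sum_vI_vD_v$ is its number of parameters.

Contracting the cores in $S$ gives a matrix $\bA_S$ with $r_S$ columns, and $\bT_{(S)}=\bA_S\bA_{S^c}^\top$. We call $S$ \emph{injective} if $\bA_S$ has full column rank. Thus
\begin{equation}\label{eq:tight}
\rank\bT_{(S)}\le r_S,\quad\text{with equality if and only if $S$ and $S^c$ are injective.}
\end{equation}
Disjoint unions of injective sets are injective. The network is \emph{injective} if every vertex is, which requires $I_v\ge D_v$.

\subsection{Problem formulation}
Let $\tM$ be a real network. We observe $\tB=\cP_\Omega(\tM)$, where $\cP_\Omega$ sets the entries outside $\Omega$ to zero. For a family $\cF$ of subsets of $[N]$ and positive weights $\alpha_S$ with sum one, consider
\begin{equation}\label{eq:model}
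\min_{\bX,\bY,\tZ}\ \sum_{S\in\cF}\frac{\alpha_S}{2}\|\bX_S\bY_S-\bZ_{(S)}\|_F^2
\quad\text{subject to}\quad\cP_\Omega(\tZ)=\tB,
\end{equation}
where all variables are real and $\bX_S$ has $r_S$ columns. The model of \cite{XHYS} is the case in which $\cF$ consists of the singletons. No cores appear in \eqref{eq:model}. We ask whether a small family $\cF$ nevertheless forces a solution with zero objective and full-rank factors to be a network on $G$.

\subsection{Related work}
For trees, minors of unfoldings even generate the ideal of the network variety \cite{Hosten}. Equations for some networks on a triangle are studied in \cite{BG}. The fundamental theorem of PEPS \cite{Molnar} says that, under block injectivity, two given representations of a tensor differ only by changes of basis on the bonds. Theorem \ref{thm:lattice} is an existence counterpart to that uniqueness theorem. We borrow from \cite{Molnar} the device of inserting an operator into a bond.

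Cadney, Huber, Linden and Winter \cite{CHLW} derived inequalities between unfolding ranks by rescaling a mode and applying strong subadditivity of entropy. They also conjectured that $\rank\bT_{(13)}\le\rank\bT_{(12)}\rank\bT_{(23)}$, which was proved in \cite{Song}. An injective network on a four-cycle attains this bound. Our auxiliary Lemma \ref{lem:four} on that case combines their method with norm minimization in the manner of Kempf and Ness \cite{KN} and with the structure theorem of \cite{HJPW}. Generic injectivity of large lattice blocks is studied in \cite{JC}.

For completion, \cite{HLZ} gives a convex guarantee for incoherent tensor rings with modes of size $I$ from about $d^2I^{\lceil N/2\rceil}$ entries. Linear convergence of a method that updates cores is studied in \cite{CL}. Our sample size is nearly linear in $P$, but unlike the guarantee of \cite{HLZ}, our convergence result is local.

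\subsection{Organization}
Section \ref{sec:rank} states and proves the two characterizations. Section \ref{sec:alg} describes the algorithm, and section \ref{sec:conv} contains the recovery theorem and the lower bound for noncrossing families. Section \ref{sec:disc} discusses what remains open.

\section{Rank characterizations}\label{sec:rank}
To obtain first-order information at the same time, we take scalars in $\K$, which is either $\C$ or the ring $\D=\C[\epsilon]/(\epsilon^2)$. A matrix over $\D$ is equivalent to a diagonal one with entries $1,\epsilon,0$, whose multiplicities are unique. We say that it has \emph{rank $r$} if there are $r$ ones and no $\epsilon$. Full column rank then means left invertibility. The following rules hold, the last two over either ring.
\begin{itemize}
\item[(R1)] The unfolding of $\tM+\epsilon\tE$ at $S$ has rank $r$ if and only if $\rank\bM_{(S)}=r$ and $\tE$ lies in the space $\Tan_S$ of $\tM$.
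\item[(R2)] Injective maps applied to the rows or columns preserve rank. Also, $\bX\otimes\mathbf I_m$ has rank $rm$ if and only if $\bX$ has rank $r$.
\item[(R3)] Let $U$ be free. Commuting unital copies of $M_{a_1}(\K),\ldots,M_{a_s}(\K)$ in $\End(U)$ give a decomposition $U=\K^{a_1}\otimes\cdots\otimes\K^{a_s}\otimes U'$ in which they act on the first $s$ factors. It is unique up to a change of basis in each factor.
\end{itemize}
Rules (R1) and (R2) follow from the diagonal form. Rule (R3) has the usual proof by matrix units, since direct summands of free $\K$-modules are free.

Let $\mathrm{nb}(u)$ be the set of neighbors of $u$. The \emph{test family} $\cF(G)$ consists of the singletons and, for each ordered pair of adjacent vertices $u,v$, all unions of the three sets
\[
\{u\},\qquad\{v\},\qquad\mathrm{nb}(u)\setminus\{v\}.
\]
We omit $\emptyset$ and $[N]$.

\begin{theorem}\label{thm:graph}
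\emph{(a)} Let $G$ be triangle-free. A tensor $\tT$ over $\K$ is an injective network on $G$ if and only if $\rank\bT_{(S)}=r_S$ for all $S\in\cF(G)$.

\emph{(b)} Suppose $G$ has a triangle whose bond dimensions are at least two, and $I_v\ge D_v$ for all $v$. Then some complex tensor has rank $r_S$ at every $S$ and is not a network on $G$ with these bond dimensions.
\end{theorem}

Injective cores need large modes: $I_v\ge d^4$ on the square lattice. The main theorem removes this restriction. Let $G$ be the nearest-neighbor graph on $\Zn^k$, with $N=n^k$ and all bond dimensions equal to $d\ge2$. Fix an integer $L\ge1$ with $n\ge8L$.

A \emph{grid} is a product of $k$ partitions of $\Zn$, each into at least four arcs of length at least $L$. Its parts are \emph{cells}. The possible cells are the boxes with sides between $L$ and $n-3L$. Merging each cell into one mode, and parallel bonds into one bond, gives a triangle-free \emph{coarse graph}. Let $\cF_L$ collect the test sets of the coarse graphs of all grids whose arcs are shorter than $2L$, regarded as subsets of $\Zn^k$. Each lies in a box of side $6L$. Hence $\cF_L$ consists of $O(N)$ sets of bounded size when $k$ and $L$ are fixed.

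\begin{theorem}\label{thm:lattice}
Let $k\ge1$ and $n\ge8L$. For a tensor $\tT$ over $\K$ with modes indexed by $\Zn^k$, of arbitrary sizes, the following are equivalent.
\begin{itemize}
\item[(i)] $\rank\bT_{(S)}=d^{|\partial S|}$ for all $S\in\cF_L$.
\item[(ii)] $\rank\bT_{(S)}=d^{|\partial S|}$ whenever $S$ is a union of cells of one grid.
\item[(iii)] $\tT$ is a network on $\Zn^k$ with bond dimension $d$ in which every cell of every grid is injective.
\end{itemize}
If all $I_v\ge I\ge2$ and $L\ge2k\lceil\log_I d\rceil$, then almost every choice of real or complex cores satisfies \emph{(iii)}.
\end{theorem}

For modes of size $I$, the bound on $L$ is optimal up to rounding, because an injective cube of side $L$ needs $I^{L^k}\ge d^{2kL^{k-1}}$.

\subsection{Triangle-free graphs}
We first compute what the rank conditions allow to first order.

\begin{lemma}\label{lem:tan}
Let $\tM$ be an injective complex network on any graph. Then
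\begin{equation}\label{eq:tan}
\bigcap_{S\text{ a vertex or an edge}}\Tan_S
=\Big(\sum_vV_v\otimes W_{[N]\setminus v}\Big)\oplus\bigoplus_{\text{triangles }\triangle}H_\triangle,
\end{equation}
where $\dim H_\triangle=\prod_{e\in\triangle}(d_e^2-1)$. The first summand consists of the first-order variations of the cores. If there is no triangle, every tensor near $\tM$ whose ranks at vertices and edges are at most $r_S$ is an injective network.
\end{lemma}

\begin{proof}
After changing bases, each $\bA_v$ is the inclusion of the first $D_v$ coordinates. Let $\Pi_S$ be the orthogonal projection onto $W_S\otimes V_{S^c}$. It restricts each mode $v\in S$ to its first $D_v$ coordinates and projects each edge $e\subset S$ onto $\omega_e$. Let $x$ range over vertices and edges, viewed as subsets of $[N]$. The projections $\Pi_x$ commute, and $\Pi_S=\prod_{x\subset S}\Pi_x$.

Let $H_F$ be the joint eigenspace on which $\Pi_x=0$ exactly for $x\in F$. Since $\Tan_S=\ker(1-\Pi_S)(1-\Pi_{S^c})$, it is the sum of those $H_F$ for which $F$ does not have both a member inside $S$ and a member inside $S^c$. So the left side of \eqref{eq:tan} is the sum over families $F$ with no two disjoint members. Such a family either has a common vertex or consists of the three edges of a triangle. The families whose members all contain $v$ give the range of $\Pi_{[N]\setminus v}$. This is $V_v\otimes W_{[N]\setminus v}$, the space of variations of $\bA_v$. A triangle gives
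\[
H_\triangle=\bigotimes_{e\in\triangle}\omega_e^\perp\otimes\bigotimes_{e\notin\triangle}\omega_e.
\]
This proves \eqref{eq:tan}.

The injective networks form one orbit $\mathcal N$ of $\prod_vGL(V_v)$. It is an embedded complex manifold, and its tangent space is the first summand. Near $\tM$, each rank bound is the vanishing of a Schur complement whose differential has kernel $\Tan_S$. If there is no triangle, we can therefore select $\operatorname{codim}\mathcal N$ of these equations with independent differentials. Locally they define a manifold that contains $\mathcal N$ and has the same dimension. It thus equals $\mathcal N$ near $\tM$.
\end{proof}

We need two published facts. For a complex four-way tensor $\tZ$ of unit norm, let $\rho_S=\bZ_{(S)}\bZ_{(S)}^*$ and $\eta_S=-\tr\rho_S\log\rho_S$. Then $\eta_S=\eta_{S^c}\le\log\rank\bZ_{(S)}$. Strong subadditivity \cite{LR} states that
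\begin{equation}\label{eq:ssa}
\eta_2+\eta_{123}\le\eta_{12}+\eta_{23}.
\end{equation}
By \cite{HJPW}, equality implies an orthogonal decomposition $V_2=\bigoplus_jB_j\otimes C_j$ with
\begin{equation}\label{eq:markov}
\rho_{123}=\bigoplus_jq_j\,\sigma_j\otimes\tau_j.
\end{equation}
Here $(q_j)$ is a probability vector, and $\sigma_j,\tau_j$ are positive semidefinite operators of trace one on $V_1\otimes B_j$ and $C_j\otimes V_3$.

\begin{lemma}\label{lem:four}
Let $G$ be the cycle $1,2,3,4$. A complex tensor with rank $r_S$ at every $S$ is an injective network on $G$.
\end{lemma}

\begin{proof}
Restrict each mode to its column space, so that $I_v=D_v$. Then $\bT_{(13)}$ is invertible of order $R=\prod_ed_e$. Let $\tZ$ maximize $|\det\bZ_{(13)}|$ over the unit tensors in the closure of the $\prod_vGL(V_v)$-orbit of $\tT$. The maximum is positive, so every $\rho_v$ is invertible. All ranks of $\tZ$ are at most $r_S$.

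Applying $(\det\rho_v)^{1/(2D_v)}\rho_v^{-1/2}$ to mode $v$ preserves $|\det\bZ_{(13)}|$, so it cannot decrease the norm. Thus $D_v(\det\rho_v)^{1/D_v}\ge1=\tr\rho_v$. The inequality of arithmetic and geometric means gives $\rho_v=\mathbf I/D_v$. By \eqref{eq:ssa},
\[
\log R=\eta_2+\eta_4\le\eta_{12}+\eta_{23}\le\log(r_{12}r_{23})=\log R.
\]
Hence $\tZ$ has rank $r_S$ at every $S$, and \eqref{eq:markov} holds. All $q_j$ are positive, since $\rho_2$ is invertible.

The matrix $\bZ_{(123)}$ has full column rank and is determined by $\rho_{123}$ up to a unitary map of $V_4$. Factoring each $\sigma_j$ and $\tau_j$, we obtain $V_4=\bigoplus_jB_j'\otimes C_j'$ and
\[
\tZ=\sum_j\sqrt{q_j}\,\psi_j\otimes\chi_j,\qquad
\psi_j\in V_1\otimes B_j\otimes B_j',\quad\chi_j\in V_3\otimes C_j\otimes C_j'.
\]
The columns of $\bZ_{(24)}$ involve only matching summands of $V_2$ and $V_4$, yet they span $V_2\otimes V_4$. So there is just one $j$, and $\bZ_{(13)}=\psi_{(1)}\otimes\chi_{(3)}$. Both factors must be invertible. Therefore $\tZ$ is an injective ring with bond spaces $B,C,C',B'$. Its bond dimensions are the given ones, since the ranks determine them by $d_{uv}^2=D_uD_v/r_{\{u,v\}}$.

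Points of the orbit of $\tT$ come arbitrarily close to $\tZ$. By Lemma \ref{lem:tan}, one of them is an injective ring, and hence so is $\tT$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:graph}}
(a) Necessity is \eqref{eq:tight}. For sufficiency over $\C$, we use induction on the number of edges with $d_e>1$. If there are none, all mode ranks are one, and $\tT$ is a product of nonzero vectors.

Otherwise take $e=uv$ with $d_e>1$. Let $X=\mathrm{nb}(u)\setminus\{v\}$, and let $Y$ be the complement of $X\cup\{u,v\}$. No edge joins $u$ to $Y$. No edge joins $v$ to $X$, because $G$ has no triangle. Merging $X$ and $Y$ into single modes thus gives the four-cycle $X,u,v,Y$, where empty modes and absent bonds have dimension one. Each nontrivial cut of this cycle is a test set or the complement of one. Lemma \ref{lem:four} shows that $\tT$ is obtained from a tensor $\tT'\otimes\omega_e$ by injective maps on modes $u$ and $v$. By (R2), $\tT'$ satisfies the hypothesis with $d_e$ replaced by one. The induction hypothesis applies to $\tT'$.

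Over $\D$, write $\tT=\tM+\epsilon\tE$. By (R1) and the complex case, $\tM$ is an injective network. By (R1) and \eqref{eq:tan}, $\tE$ comes from variations $\dot\bA_v$ of its cores. So $\tT$ has the injective cores $\bA_v+\epsilon\dot\bA_v$.

(b) Take $\tM$ as in the proof of Lemma \ref{lem:tan} and $0\ne\tE\in H_\triangle$. Passing to $\tM+t\tE$ changes only the three-way factor $\bigotimes_{e\in\triangle}\omega_e$. The three mode unfoldings of this factor have full rank and keep it for small $t$. Hence $\tM+t\tE$ has rank $r_S$ at every $S$. Since $\tE$ is not tangent to $\mathcal N$, this tensor is outside $\mathcal N$ for small $t\ne0$. By \eqref{eq:tight}, it cannot be a noninjective network either. \qed

\subsection{Lattices with small modes}
Theorem \ref{thm:graph} gives a separate coarse network for each grid. We have to combine these into one network on the lattice. The next lemma lets us compare them. Given a network $\tT$ and an operator $a$ on the tensor product of some of its bond spaces, let $\tT[a]$ be the tensor obtained by inserting $a$ into those bonds.

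\begin{lemma}\label{lem:insert}
Let $\tT$ be an injective network over $\K$.

\emph{(a)} $\tT[a]\in\End(V_S)\tT$ if and only if $a$ acts only on bonds having an endpoint in $S$.

\emph{(b)} On a four-cycle, two injective representations of $\tT$ differ only by changes of basis on the bonds and invertible scalar factors in the cores.
\end{lemma}

\begin{proof}
(a) We have $\End(V_S)\tT=V_S\otimes W_{S^c}$. After canceling the injective cores, membership means that $\Phi[a]$ has the factor $\omega_e$ for every $e\subset S^c$. Now $\Phi[a]$ is the vectorization of $a$ times the remaining factors $\omega_e$, which proves the claim.

(b) Both cores at $v$ have column space $W_v$. So $\bA_v'=\bA_vg_v$ with $g_v$ invertible and $(\bigotimes_vg_v)\Phi=\Phi$. Let $u$ be adjacent to $v$. Conjugation by $g_v$ preserves the set of operators $a$ at $v$ for which $a\Phi\in\End(\K^{D_u})\Phi$. By (a), this set is the matrix algebra of the bond $uv$. By (R3), $g_v$ is a Kronecker product over its two bonds. Let $h_e,h_e'$ be the factors at the two ends of $e$. Invariance of $\Phi$ gives $\bigotimes_eh_eh_e'^\top=\mathbf I$, so each $h_eh_e'^\top$ is scalar.
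\end{proof}

The second lemma splits one large bond into single bonds. Call a partition of $\Zn$ \emph{thick} if it is $\{\Zn\}$ or consists of arcs of length at least $L$. A \emph{thick box} is a part of a product of thick partitions. Since $n\ge8L$, each such product is refined by a grid whose arcs are shorter than $2L$.

\begin{lemma}\label{lem:split}
Let $\Lambda=\Zn^m$ with $n\ge8L$, and let $U$ be a free $\K$-module. Suppose that algebras $\fA(B)\subset\End(U)$ are given for the thick boxes $B\subset\Lambda$ and increase with $B$. Suppose also that every product of thick partitions gives a decomposition
\begin{equation}\label{eq:fact}
U=\bigotimes_BU^B,\qquad U^B\cong\K^{q^{|B|}},\qquad\fA(B)=\End(U^B).
\end{equation}
Then there is a single decomposition $U=\bigotimes_{y\in\Lambda}\K^q$ in which each $\fA(B)$ is the full algebra of the factors $y\in B$.
\end{lemma}

\begin{proof}
First let $m=1$. If $J,J'$ are adjacent arcs of length at least $L$ with $|J|+|J'|\le n-L$, then
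\begin{equation}\label{eq:add}
\fA(J\cup J')=\fA(J)\otimes\fA(J'),
\end{equation}
because both sides are the commutant of the algebra of the remaining arc. Let $\fB_x$ be the commutant of $\fA([x-L,x-1])$ in $\fA([x-L,x])$. By (R3), $\fB_x\cong M_q(\K)$. Applying \eqref{eq:add} twice with first arc $[a,x-L-1]$ gives
\[
\fA([a,x])=\fA([a,x-1])\otimes\fB_x\qquad(2L\le x-a<n-L).
\]
Let $J=[b,c]$ have length between $L$ and $n-3L$, and put $a=b-2L$. Iterating the last identity gives
\[
\fA([a,c])=\fA([a,b-1])\otimes\fB_b\otimes\cdots\otimes\fB_c.
\]
Comparison with \eqref{eq:add} shows that $\fA(J)=\bigotimes_{x\in J}\fB_x$. Any two sites lie in such an arc, so all the $\fB_x$ commute. By (R3) and a dimension count, they decompose $U$. The formula for longer arcs follows by taking commutants.

For general $m$, extend $\fA$ to all subsets by letting $\fA(Y)$ be the intersection of $\fA(B)$ over the thick boxes $B\supset Y$. We prove by induction on $j$ that \eqref{eq:fact} holds when the first $j$ partitions are into singletons and the others are thick. The case $j=0$ is the hypothesis.

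For the step from $j-1$ to $j$, fix the partitions in all directions but the $j$th, and let $C$ range over the parts of their product. The trivial partition in direction $j$ gives $U=\bigotimes_CU^C$ with $\fA(\Zn\times C)=\End(U^C)$. For any other thick partition in that direction, the algebras $\fA(J\times C)$ are commuting matrix algebras inside $\End(U^C)$. By their dimensions, they decompose $U^C$. Apply the case $m=1$ to $U^C$, with $q^{|C|}$ in place of $q$. The algebra it assigns to $x$ is
\[
\bigcap_{J\ni x}\fA(J\times C)=\fA(\{x\}\times C),
\]
which completes the step. At $j=m$ we have a decomposition into sites. Each $\fA(B)$ contains the algebras of its sites, and equals their product by dimension.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:lattice}}
By \eqref{eq:tight}, (iii) implies (i). Under (i), Theorem \ref{thm:graph} makes $\tT$ an injective coarse network for every grid with arcs shorter than $2L$. Every grid has such a refinement, so (ii) follows.

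Assume (ii). It suffices to show that $\tT$ is a network with bond dimension $d$, since \eqref{eq:tight} then gives injectivity of the cells. We use induction on $k$. Write the lattice as $\Zn\times\Lambda$ with $\Lambda=\Zn^{k-1}$, and put $D=d^{|\Lambda|}$.

\smallskip
\emph{Step 1: a ring of layers.}
Divide $\Zn$ into consecutive arcs $J_1,\ldots,J_4$ of length at least $L$. By Theorem \ref{thm:graph}, $\tT$ is an injective ring on the four slabs $J_i\times\Lambda$, with bond dimension $D$.

Split $J_2$ into consecutive nonempty pieces $J^-,J^+$. Let $\mathbf C$ be the unfolding of the second core that has the left bond and $J^-\times\Lambda$ as rows. Up to injective maps, the unfolding of $\tT$ at $(J_1\cup J^-)\times\Lambda$ is $\mathbf C\otimes\mathbf I_D$. It has rank $D^2$ by (ii), so $\mathbf C$ has rank $D$. When $J^-$ gains a layer, the new column space of $\mathbf C$ lies in the old one tensored with the space of that layer. Choosing bases in these spaces writes the core as a tensor train with bonds of dimension $D$. Doing this for all four slabs gives
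\[
\tT=\tr(A_1A_2\cdots A_n).
\]
Here $A_t$ carries the modes of layer $t$, and the bond $U_t\cong\K^D$ joins $A_t$ to $A_{t+1}$. This settles $k=1$. For an arc $J$, write $A_J$ for the product of its layers. By (ii) and \eqref{eq:tight}, $A_J$ is injective whenever $L\le|J|\le n-L$.

\smallskip
\emph{Step 2: splitting the bonds.}
Let $k\ge2$. For $Y\subset\Lambda$, define
\[
\fA_t(Y)=\{a\in\End(U_t):\ \tT[a]\in\End(V_{\Zn\times Y})\tT\}.
\]
This set increases with $Y$, and its definition involves no grid.

Take any grid $\Gamma$ of $\Lambda$ and any thick partition of $\Zn$ into four arcs. Theorem \ref{thm:graph} gives an injective network on the product grid. Contracting its slabs gives a second injective representation of $\tT$ on a four-cycle. By Lemma \ref{lem:insert}(b), the four bonds $U_t$ between the slabs can be identified with $\bigotimes_{B\in\Gamma}\K^{d^{|B|}}$ in such a way that, for each of the four arcs $J$,
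\begin{equation}\label{eq:slab}
A_J\text{ is the contraction of injective cores on the cells }J\times B,\ B\in\Gamma.
\end{equation}
By Lemma \ref{lem:insert}(a), if $Y$ is a union of cells of $\Gamma$, then $\fA_t(Y)$ is the full algebra of the factors $B\subset Y$.

Every bond $U_t$ separates two arcs of some such partition. So $\fA_t$ satisfies the hypotheses of Lemma \ref{lem:split} with $q=d$. Fix the resulting decompositions
\[
U_t=\bigotimes_{y\in\Lambda}\K^d,\qquad t\in\Zn.
\]
By (R3), they differ from the identifications used in \eqref{eq:slab} only by a change of basis for each cell $B$. These changes can be absorbed into the cores. Thus \eqref{eq:slab} holds with these fixed decompositions, for every $\Gamma$ and every arc with $L\le|J|\le n-3L$.

\smallskip
\emph{Step 3: the ranks of one layer.}
For an arc $J$, regard $A_J$ as a tensor $\widehat A_J$ with modes indexed by $\Lambda$. Mode $y$ comprises $V_{J\times\{y\}}$ and the factor $y$ of each of the two open bonds. Fix $t$, and put $J=[t-L,t-1]$ and $J'=[t-L,t]$. Let $S\subset\Lambda$ be a union of cells of a grid $\Gamma$, with boundary $\partial S$ taken in $\Lambda$. We compute the rank of $\widehat A_{J'}$ at $S$ in two ways.

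An injective core stays injective when some of its bonds are counted as part of its mode. By \eqref{eq:slab} for $J'$, the tensor $\widehat A_{J'}$ is therefore an injective network on the coarse graph of $\Gamma$. Its rank at $S$ is $d^{(L+1)|\partial S|}$.

On the other hand, $A_{J'}=A_JA_t$. Use \eqref{eq:slab} for $J$ and cancel the injective cores of the cells $J\times B$. Each of them acts on one side of the cut. What remains is the tensor product of $\widehat A_t$ with identity matrices, one for each left open bond of $A_J$ and one for each bond between its cells. The identities that cross the cut have total dimension $d^{L|\partial S|}$. By (R2),
\[
\rank(\widehat A_t)_{(S)}=d^{|\partial S|}.
\]
So $\widehat A_t$ satisfies (ii) on $\Zn^{k-1}$. By induction, it is a network on $\Lambda$ with bond dimension $d$. Its core at $y$ carries the mode $(t,y)$, the bonds within the layer, and the two bonds to the neighboring layers. These cores form a network for $\tT$ on $\Zn^k$.

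\smallskip
\emph{Step 4: generic cores.}
Injectivity of a cell is the nonvanishing of a minor, so one real example per cell suffices. Let $b=\lceil\log_Id\rceil$. On a line, consider the core that receives $a\in\{0,\ldots,d-1\}$ from the left, writes $a\bmod I$ on its mode, and passes $\lfloor a/I\rfloor$ to the right. A sequence of $b$ such cores records $a$ and passes on zero. Following it by $b$ mirror images records both end bonds, so the segment is injective.

In a cell, assign site $x$ to direction $i$ if $x_1+\cdots+x_k\equiv i\pmod k$, with coordinates measured from a corner. Each line of the cell in direction $i$ contains at least $2b$ sites assigned to $i$. Use $2b$ of them for the construction above. At every site, let all other lines pass through by the identity, and set unused modes to a fixed vector. The map of the cell is then a tensor product of injective maps, one for each line. \qed

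\begin{remark}
A real tensor may need complex cores. The form $\operatorname{Re}(x_1x_2x_3x_4)$ on the quaternions becomes $\frac12\tr(x_1x_2x_3x_4)$ on $M_2(\C)$, which is an injective ring with $d=2$. A ring with real injective cores and $d=2$ vanishes identically for some fixed nonzero real $x_1,x_2$. The quaternion form does not.
\end{remark}

\section{Algorithm}\label{sec:alg}
We apply the fixed-rank iteration of \cite{XHYS}, which extends that of \cite{WYZ}, to \eqref{eq:model}. Starting with $\cP_\Omega(\tZ^0)=\tB$, it computes, for all $S\in\cF$ in parallel,
\begin{equation}\label{eq:alg}
\begin{aligned}
\bX_S^{j+1}&=\bZ^j_{(S)}(\bY_S^j)^\top,\qquad
\bY_S^{j+1}=(\bX_S^{j+1})^\dagger\bZ^j_{(S)},\\
\tZ^{j+1}&=\tB+\cP_{\Omega^c}\Big(\sum_{S\in\cF}\alpha_S\,\mathbf{fold}_S(\bX_S^{j+1}\bY_S^{j+1})\Big).
\end{aligned}
\end{equation}
We measure the error by
\[
e_j=\max\Big\{\|\tZ^j-\tM\|_F,\ \Big(\sum_{S\in\cF}\alpha_S\|\bX_S^j\bY_S^j-\bM_{(S)}\|_F^2\Big)^{1/2}\Big\}.
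\]
To first order, \eqref{eq:alg} is a method of averaged projections, and the next lemma is a standard argument for such methods (compare \cite{LLM}).

\begin{lemma}\label{lem:local}
Let $\rank\bM_{(S)}=r_S$ for all $S\in\cF$. Suppose that no nonzero real tensor in $\bigcap_{S\in\cF}\Tan_S$ vanishes on $\Omega$. Then there are $\theta<1$ and $C$ such that $e_{j+1}\le\theta e_j+Ce_j^2$ whenever $e_j$ is small enough.
\end{lemma}

\begin{proof}
Fix $S$. For small $e_j$, the row space $R$ of $\bY_S^j$ has dimension $r_S$ and is within $O(e_j)$ of the row space of $\bM_{(S)}$. The product $\bX_S^{j+1}\bY_S^{j+1}$ is the orthogonal projection of the columns of $\bZ_{(S)}^j$ onto $\bZ^j_{(S)}R$. This is a smooth function of $(\tZ^j,R)$. It equals $\bM_{(S)}$ when $\tZ^j=\tM$, so its derivative in $R$ vanishes there.

Let $\bM_{(S)}=\mathbf U\boldsymbol\Sigma\mathbf V^\top$ be a compact SVD, and perturb this matrix by $\mathbf E$. To first order, the projector $\mathbf U\mathbf U^\top$ changes by $\mathbf K+\mathbf K^\top$, where $\mathbf K=(\mathbf I-\mathbf U\mathbf U^\top)\mathbf E\mathbf V\boldsymbol\Sigma^{-1}\mathbf U^\top$. So the product changes by
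\[
\mathbf U\mathbf U^\top\mathbf E+(\mathbf I-\mathbf U\mathbf U^\top)\mathbf E\mathbf V\mathbf V^\top.
\]
This is the orthogonal projection $\mathcal Q_S$ onto $\Tan_S$. Hence
\[
\mathbf{fold}_S(\bX_S^{j+1}\bY_S^{j+1})-\tM=\mathcal Q_S(\tZ^j-\tM)+O(e_j^2).
\]
By the hypothesis and compactness, there is $\theta<1$ with $\sum_S\alpha_S\|\mathcal Q_S\tE\|_F^2\le\theta^2\|\tE\|_F^2$ whenever $\cP_\Omega(\tE)=0$. This bounds the second term of $e_{j+1}$. The first term is at most the second, by \eqref{eq:alg} and convexity.
\end{proof}

\section{Convergence analysis}\label{sec:conv}
We consider the two settings of section \ref{sec:rank}.
\begin{itemize}
\item[(A)] $G$ is triangle-free, $I_v\ge D_v$ for all $v$, and $\cF=\cF(G)$.
\item[(B)] $G=\Zn^k$ has bond dimension $d\ge2$, all $I_v\ge I\ge2$, $L=2k\lceil\log_Id\rceil$, $n\ge8L$, and $\cF=\cF_L$.
\end{itemize}

\begin{theorem}\label{thm:conv}
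Assume \emph{(A)} or \emph{(B)}. Let $0<\delta<1$ and $\ell=\lceil P(1+\log_2N)\rceil$. Form $\Omega$ from at least
\[
2\ell\lceil\log_2(\ell/\delta)\rceil
\]
independent uniform draws of an entry. With probability at least $1-\delta$, the following hold for almost every choice of real cores of $\tM$.

\emph{(a)} $\tM$ is the only tensor that agrees with $\tB$ on $\Omega$ and has rank exactly $r_S$ at every $S\in\cF$. In particular, every feasible point of \eqref{eq:model} with zero objective and full-rank factors has $\tZ=\tM$.

\emph{(b)} If $e_0$ is sufficiently small, then \eqref{eq:alg} converges to $\tM$ at a linear rate.
\end{theorem}

The characterizations reduce both claims to a statement about networks alone. Regard each entry $x_{\mathbf i}$ of a network as a polynomial of degree $N$ in the $P$ core entries, and let $x_\Omega$ list the observed entries. The counting in the next proof is of the kind used in \cite{GW}.

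\begin{lemma}\label{lem:sample}
With probability at least $1-\delta$, there are polynomials $h$ and $f_{\mathbf i}$ such that, as polynomials in the core entries,
\begin{equation}\label{eq:rational}
h(x_\Omega)\ne0\qquad\text{and}\qquad h(x_\Omega)\,x_{\mathbf i}=f_{\mathbf i}(x_\Omega)\quad\text{for all }\mathbf i.
\end{equation}
\end{lemma}

\begin{proof}
Consider a strictly increasing chain of fields $\C=K_0\subset\cdots\subset K_s$, each obtained from the previous one by adjoining one entry. We claim that $s\le\ell$.

At most $P$ steps are transcendental. Complete the entries adjoined at those steps, by core variables, to a transcendence basis $y=(y_1,\ldots,y_P)$ of the field of all rational functions of the cores. By B\'ezout's theorem, that field has degree at most $N^P$ over $\C(y)$. At an algebraic step $j$, the members of $y$ not yet adjoined are algebraically independent over $K_j$. Hence
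\[
[K_j(y):K_{j-1}(y)]=[K_j:K_{j-1}]\ge2.
\]
So at most $P\log_2N$ steps are algebraic, and the claim follows. In particular, some set of at most $\ell$ entries generates the field of all entries.

Let $\pi_j$ be the probability that the $j$th draw enlarges the field generated by the earlier draws. The $\pi_j$ are nonincreasing and have sum at most $\ell$, so $\pi_{2\ell+1}\le1/2$. Permuting the rows of the cores gives field automorphisms that act transitively on the entries and preserve the sampling law. Thus each fixed entry lies outside the field of $2\ell$ draws with the same probability $\pi_{2\ell+1}$.

Use $\lceil\log_2(\ell/\delta)\rceil$ independent batches of $2\ell$ draws and a union bound over the generating set. With probability at least $1-\delta$, every entry lies in $\C(x_\Omega)$. Clearing denominators gives \eqref{eq:rational}.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:conv}}
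Fix $\Omega$ satisfying \eqref{eq:rational}. For almost every choice of real cores, $h$ is nonzero at the observed entries of $\tM$, and $\rank\bM_{(S)}=r_S$ for all $S\in\cF$. In setting (B), the latter is the last assertion of Theorem \ref{thm:lattice}. The identities \eqref{eq:rational} remain valid for cores over $\C$ or $\D$. Therefore any network over either ring that agrees with $\tM$ on $\Omega$ equals $\tM$.

A tensor as in (a) is a complex network by Theorem \ref{thm:graph} or \ref{thm:lattice}, so it equals $\tM$. For (b), let $\tE\in\bigcap_{S\in\cF}\Tan_S$ vanish on $\Omega$. By (R1) and the same theorems, $\tM+\epsilon\tE$ is a network over $\D$. It agrees with $\tM$ on $\Omega$, so $\tE=0$. Lemma \ref{lem:local} now gives linear convergence. \qed

\subsection*{Noncrossing families}
In setting (B) with fixed $k,d,\delta$ and bounded mode sizes, Theorem \ref{thm:conv} uses $O(N\log^2N)$ entries. For $k\ge2$, this is impossible without crossing. The next bound covers the all-mode model, its enrichment by one square unfolding, and every tensor train or hierarchical Tucker model.

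\begin{proposition}\label{prop:lower}
Let $G=\Zn^k$ with $n\ge3$, $d\ge2$ and all $I_v\ge2$. For almost every real network $\tM$, the following holds. If no two members of $\cF$ cross and
\[
|\Omega|<2^{4n^{k-1}/(9k)},
\]
then there are other tensors arbitrarily close to $\tM$ with the same entries on $\Omega$ and the same ranks at all $S\in\cF$.
\end{proposition}

\begin{proof}
Replace members of $\cF$ by their complements so that all avoid one fixed vertex. Any two are then nested or disjoint, so $\cF$ extends to a binary hierarchy on the vertices. Descending from the root through larger children, we reach a set $S$ with $N/3\le|S|\le2N/3$ that crosses no member of $\cF$.

Join each ordered pair of vertices by moving in the positive direction along the axes in turn. By translation invariance, each edge carries at most $Nn/2$ of these paths. At least $2N^2/9$ paths go from $S$ to $S^c$, so $|\partial S|\ge4n^{k-1}/9$. The bipartite graph $\partial S$ has degree at most $2k$, so it contains a matching of size $\mu\ge|\partial S|/(2k)$. Cores that share one bit along each matched edge, and fix all other indices, give rank $2^\mu$ at $S$. Generic cores give at least this rank, simultaneously for all such $S$.

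The real space $W_S\otimes W_{S^c}$ thus has dimension at least $2^{2\mu}>|\Omega|$. It contains $\tM$ and a nonzero $\tE$ that vanishes on $\Omega$. Each member of $\cF$, or its complement, is a set $S'$ inside $S$ or $S^c$. Every tensor in $W_S\otimes W_{S^c}$ then has its column space at $S'$ inside $W_{S'}$. So the ranks of $\tM+t\tE$ on $\cF$ are at most those of $\tM$, and they are equal for small $t$.
\end{proof}

\section{Discussions}\label{sec:disc}
Exact unfolding ranks characterize injective networks on triangle-free graphs, and block-injective networks on sufficiently large periodic lattices of every dimension. Among tensors that attain these ranks, parallel factorization of crossing unfoldings therefore imposes the whole network structure, although it never forms a core.

The completion result has limits. It assumes the true ranks and exact data, and it does not exclude solutions with rank-deficient factors. The rate and the size of the basin depend on $\tM$ and $\Omega$, and we give no bound on either. Iteration \eqref{eq:alg} also stores the full tensor, so the saving is in observations and not in running time. Two natural next steps are a quantitative version of Theorem \ref{thm:lattice} for approximate ranks, and a description of the additional tensors that appear when the graph has triangles.

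\end{document}
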